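# Learning Decision Trees, and Their Unions with Monotone DNF, from Equivalence and Deletion Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A *deletion query* is a membership query obtained from an example already received by changing some of its ones to zeroes. We show that decision trees of arbitrary depth are exactly learnable in polynomial time from equivalence queries and deletion queries. Hence they are PAC-learnable with deletion queries under every distribution. The same algorithm learns, in polynomial time, the disjunction of an unknown monotone DNF formula and an unknown decision tree. It also learns monotone term decision lists in which every assignment has $O(\log n)$ sensitive ones. The algorithm is deterministic and improper: its hypotheses are circuits of polynomial size.

## 1 Introduction

Monotone DNF formulas and decision trees are two basic classes that can be learned in polynomial time from equivalence and membership queries. The first result is due to Angluin [Ang88], building on Valiant [Val84], and the second to Bshouty [Bsh95]. Guijarro, Lavín and Raghavan [GLR97, GLR01] studied a representation that contains both, the decision lists with monotone terms. They gave a polynomial-time equivalence test for these lists and asked whether the lists are learnable from the two kinds of queries. Positive answers are known for lists with constantly many terms [GLR97], for a disjoint subclass [GLR01], and for lists whose outputs alternate a constant number of times [TSM00]. Decision trees fall outside these cases.

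The two classical algorithms use their queries very differently. Angluin's algorithm only removes ones from a counterexample. Bshouty's algorithm walks from one counterexample towards another, and the multiplicity automata algorithm for trees [BBBKV00] joins a prefix of one string to a suffix of another. Such hybrids need not be meaningful. If an example is a feasible set of items, or a record whose fields may be left blank, then a part of an example is still an instance, while a mixture of two examples may not be.

Restricting queries to the vicinity of the data was proposed by Awasthi, Feldman and Kanade [AFK13]. With queries at Hamming distance $O(\log n)$ from the examples, they learn decision trees under product distributions, and trees of logarithmic depth under locally smooth distributions. In this paper we restrict the direction of a query instead of its distance, and we assume nothing about the distribution. To our knowledge, the best previous bound for trees with $s$ leaves in this model was the $n^{O(\log s)}$ time of Ehrenfeucht and Haussler [EH89], who use no membership queries. There is cryptographic evidence that polynomial time is impossible with no queries at all [Var26].

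We prove the following.

- Decision trees are exactly learnable in polynomial time from equivalence and deletion queries (Corollary 12).
- So is $g\vee h$, where $g$ is an unknown monotone DNF formula and $h$ is an unknown decision tree (Theorem 11). So is $g\vee(h\wedge g')$, where $g'$ is a second monotone DNF formula (Corollary 13).
- A monotone term decision list with $m$ nodes, in which every assignment has at most $\sigma$ sensitive ones, is learnable from these queries in time $\mathrm{poly}(n,m,2^\sigma)$ (Theorem 14).

The result for $g\vee h$ appears to be new even with unrestricted membership queries. The class contains both classical classes. It also contains the monotone DNF formulas with a constant number of arbitrary terms added, which were treated in [Bsh95]. The earlier methods do not cover it, since a monotone DNF formula may need exponentially many clauses and an exponentially large multiplicity automaton [BBBKV00]. Bshouty's algorithm for a known monotone basis does not apply either: every clause is a small decision tree, so the class has no small basis.

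Our hypotheses are not trees or lists, and our polynomial bounds have large exponents. We do not settle whether all monotone term decision lists are learnable in polynomial time.

Our starting point is the observation behind the equivalence test of [GLR97]: deleting a variable outside the term that an assignment reaches does not change the value of the list. We borrow four further ideas.

- Keeping linearly independent rows of a prefix–suffix matrix comes from multiplicity automata [BBBKV00].
- Gopalan et al. [GNSTW16] evaluate functions of low sensitivity by advancing through the input one variable at a time and taking majorities over neighbours.
- We weight our majorities as in [LW94].
- Property 4 is a variant of the entropy bounds of Shearer [CGFS86] and of Friedgut and Kahn [FK98].

Small rank alone is not enough in our model, under a cryptographic assumption (Theorem 15), and trees need not have low sensitivity. The new step is Lemma 10, which shows that the linear and the majority inferences cannot both fail often.

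Section 2 gives definitions and Section 3 the combinatorial tools. Section 4 presents the algorithm and its analysis. Section 5 treats lists of low sensitivity and shows a limit of deletion queries.

## 2 Definitions

We identify an assignment to $n$ variables with the set $x\subseteq[n]=\{1,\dots,n\}$ of its ones, and write $x-v$ for $x\setminus\{v\}$. A *term* is a pair $(P,N)$ of disjoint sets of variables. It is true on $x$ if $P\subseteq x$ and $N\cap x=\emptyset$. A term is *monotone* if $N=\emptyset$, and we then identify it with $P$. Logarithms are to base 2, and all linear algebra is over $GF(2)$.

A *monotone decision list* is a sequence of nodes $\langle t_1,o_1\rangle,\dots,\langle t_m,o_m\rangle$, where the $t_i$ are monotone terms, $t_m=\emptyset$, and the $o_i$ are bits. An assignment $x$ *reaches* the first node with $t_i\subseteq x$, and its value is the bit of that node.

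A variable $v\in x$ is a *sensitive one* of $x$ for $f$ if $f(x-v)\ne f(x)$.

A function is *tree-like of size $s$* if it has a monotone decision list with at most $s$ nodes and is also the exclusive-or of at most $s$ terms.

An *equivalence query* presents a hypothesis. The answer is either "yes" or a *counterexample* on which the hypothesis differs from the target $f$. A *deletion query* asks for $f(y)$, where $y$ is a subset of some counterexample received so far. In the PAC model [Val84], $y$ must be a subset of some example drawn so far.

Let $\mathcal F$ be a family of sets. A set $c$ is *covered by* $\mathcal F$ if there is a probability distribution on $\{t\in\mathcal F: t\subseteq c\}$ under which each element of $c$ belongs to $t$ with probability at least $1/3$. The empty set is covered by convention. If $c$ is covered by $\mathcal F$ and $N$ is any set, then $c\cap N$ is covered by $\{t\cap N:t\in\mathcal F\}$.

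Throughout, $T=14\lceil\log 2n\rceil$.

## 3 Some Properties of Decision Lists and Set Systems

The first two properties are elementary, and we claim no novelty for them (compare [GLR97, GLR01]).

**Property 1** *A decision tree with $s$ leaves is tree-like of size $s$. Any boolean function of $k$ monotone terms is tree-like of size $2^k$.*

**Proof**

We may assume that no path of the tree tests a variable twice. List the leaves in depth-first order, taking 1-branches first. Give each leaf the monotone term consisting of the variables on its path that are set to 1. The last leaf gets the empty term.

An assignment $x$ satisfies the term of its own leaf. The path to any earlier leaf takes the 1-branch at a node where $x$ takes the 0-branch, so $x$ does not satisfy that leaf's term. Thus the list computes the tree. The tree is also the exclusive-or of the terms describing the paths to its 1-leaves.

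Now let $F$ be a function of monotone terms $t_1,\dots,t_k$. List the nodes $\langle\bigcup_{i\in I}t_i,F(I)\rangle$, for $I\subseteq[k]$, by decreasing $|I|$. An assignment reaches the node whose $I$ is the set of terms that it satisfies. Writing $F$ as a polynomial over $GF(2)$ gives the exclusive-or. □

**Property 2** *If $x$ reaches the node $\langle t,o\rangle$ of a monotone decision list, then every sensitive one of $x$ belongs to $t$.*

**Proof**

If $v\in x\setminus t$, then $x-v$ contains $t$ and contains no earlier term. So it reaches the same node. □

The next property will show that a set is covered whenever a weighted majority over its elements fails repeatedly.

**Property 3** *Give weight 1 to each element of a nonempty set $c\subseteq[n]$. Suppose that, $T$ times in succession, a subset carrying at least half of the current weight is chosen and the weights of its elements are halved. Then each element of $c$ lies in at least $T/3$ of the chosen subsets.*

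**Proof**

Each step multiplies the total weight by at most $3/4$. An element chosen $q$ times has final weight $2^{-q}\le n(3/4)^T$. Hence $q\ge T\log(4/3)-\log n\ge 0.41\,T-T/14>T/3$. □

There are few small covered sets, and the bound does not depend on $n$.

**Property 4** *Let $m,d\ge1$. A family $\mathcal F$ of at most $m$ subsets of $[n]$ covers fewer than $m^3 8^d$ sets of size less than $d$.*

**Proof**

It suffices to show that the number $M$ of covered sets of size $k$ is at most $m^38^k$. We may assume $k,M\ge1$. Write each of these sets as an increasing sequence. For such a sequence $A$, consider the sequences that agree with $A$ in the first $i-1$ positions, and let $p_i(A)$ be the fraction of them that also agree with $A$ in position $i$. Then
$$\sum_{i=1}^k\log\frac1{p_i(A)}=\log M .$$

Draw $t\subseteq A$ from the distribution that covers $A$. In expectation, the positions occupied by $t$ contribute at least a third of this sum. So some $t\in\mathcal F$ with $t\subseteq A$ occupies a set $I\subseteq[k]$ of positions for which
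$$\prod_{i\notin I}p_i(A)\ge M^{-2/3}.$$
Assign one such pair $(t,I)$ to $A$.

Fix a pair $(t,I)$ and generate a random sequence from left to right. At a position in $I$, write the next element of $t$. At any other position, choose uniformly one of the $M$ sequences that extends the current prefix and copy its next entry, stopping if there is no such sequence. Each $A$ assigned to $(t,I)$ is generated with probability $\prod_{i\notin I}p_i(A)\ge M^{-2/3}$. So at most $M^{2/3}$ sets are assigned to this pair.

There are at most $m2^k$ pairs. Therefore $M\le m2^kM^{2/3}$, that is, $M\le m^38^k$. □

We say that a set $R$ *splits* a set $A$ if $A$ meets both $R$ and its complement.

**Property 5** *Let $r\ge1$ and $d=\lceil\log r\rceil+3$. In time $\mathrm{poly}(n,r)$ one can construct a family $\mathcal R$ of $O(n^2r^2)$ subsets of $[n]$, closed under complement, with the following property. For any collection of at most $r$ subsets of $[n]$, each of size at least $d$, some $R\in\mathcal R$ splits all of them.*

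**Proof**

Alon et al. [AGHP92] construct, in time $\mathrm{poly}(n,1/\varepsilon)$, a multiset of $O(n^2/\varepsilon^2)$ vectors $z\in\{-1,1\}^n$ such that $|\mathbf E\prod_{i\in S}z_i|\le\varepsilon$ for every nonempty $S\subseteq[n]$. Take $\varepsilon=2^{-d}$, and let $\mathcal R$ consist of the sets $\{i:z_i=1\}$ and their complements.

The indicator that $d$ given coordinates of $z$ are equal is $2^{1-d}\sum_S\prod_{i\in S}z_i$, where $S$ ranges over the $2^{d-1}$ even subsets of these coordinates. Its expectation is at most $2^{1-d}+\varepsilon\le 3/(8r)$. A union bound over the $r$ sets completes the proof. □

## 4 Learning the Union of a Monotone DNF and a Decision Tree

We first describe the hypotheses and the algorithm. We then show that every counterexample changes the algorithm's data, and finally that only polynomially many changes are possible.

For $0\le j\le n$, a *suffix at level $j$* is a subset of $U_j=\{j+1,\dots,n\}$. For a function $\varphi$, an assignment $x$ and such a suffix $c$, put
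$$\varphi_{j,x}(c)=\varphi\big((x\cap[j])\cup c\big).$$
If $x$ is a counterexample and $c\subseteq x$, then $f_{j,x}(c)$ is available by a deletion query. We have $f_{0,x}(c)=f(c)$ and $f_{n,x}(\emptyset)=f(x)$. For $k\subseteq U_{j+1}$,
$$f_{j+1,x}(k)=f_{j,x}\big(k\cup(x\cap\{j+1\})\big). \tag{1}$$

The hypothesis reads $x$ from left to right. After $j$ variables it holds a set of marked suffixes on which it believes $f_{j,x}$ to be 1. To advance by (1), it must infer values on suffixes that are not marked. It does so by linear relations observed below negative counterexamples, and by weighted majorities over single deletions. A suffix becomes marked only when both kinds of inference have failed on it.

**The data.** For each level $j$ the algorithm keeps a set $K_j$ of *marked* suffixes, with $K_n=\{\emptyset\}$ at all times. For $0\le j<n$, each $k\in K_{j+1}$ gives rise to two *frames*, $(j,k)$ and $(j,k\cup\{j+1\})$. A frame $(j,b)$ holds two things, both initially empty.

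- A list $E$ of counterexamples $a$ with $f(a)=0$ and $b\subseteq a$.
- A set $Q$ of subsets of $b$, called *gates*. Each gate has its own weights on its elements, initially 1.

Within a frame $(j,b)$, every $c\subseteq b$ has a vector
$$u(c)=\big(1+f_{j,a}(c)\big)_{a\in E}\in GF(2)^E ,$$
which can be found by $|E|$ deletion queries. The *listed* suffixes of the frame are $b$, the members of $K_j$ contained in $b$, the gates, and the sets $c-v$ for gates $c$ and $v\in c$. The hypothesis stores $u(c)$ for every listed $c$.

Let $x\supseteq b$. The *row* of $x$ is the function $c\mapsto 1+f_{j,x}(c)$ on the subsets of $b$. We call $x$ *new* for the frame if, on the listed suffixes, its row is not a linear combination of the rows of the members of $E$.

We say that $x$ *violates* a gate $c$ if the set
$$\{v\in c: f_{j,x}(c-v)\ne f_{j,x}(c)\}$$
carries at least half of the weight of $c$. To *update* the gate with $x$ is to halve the weights on this set. A gate is *retired* if it is the empty set or has been updated $T$ times. Otherwise it is *active*.

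**The hypothesis.** On input $x$, the hypothesis $H$ computes sets $Y_j\subseteq K_j$, beginning with $Y_0=\{k\in K_0:k\subseteq x\}$. Given $Y_j$, it computes for each frame $(j,b)$ with $b\subseteq x$ the smallest subspace $V\subseteq GF(2)^E$ that obeys the following rules.

(R1) If $k\in Y_j$ and $k\subseteq b$, then $u(k)\in V$.

(R2) If $c$ is an active gate, and the elements $v\in c$ with $u(c-v)\in V$ carry more than half of its weight, then $u(c)\in V$.

The frame *accepts* if $u(b)\in V$. Then
$$Y_{j+1}=\big\{k\in K_{j+1}: k\subseteq x\text{ and the frame }\big(j,\;k\cup(x\cap\{j+1\})\big)\text{ accepts}\big\}.$$
Finally, $H(x)=1$ if and only if $\emptyset\in Y_n$. Evaluating $H$ requires no queries.

The algorithm takes as a parameter a family $\mathcal R$ of subsets of $[n]$.

**Algorithm Learn_by_deletion**

1. Set $K_n=\{\emptyset\}$ and $K_j=\emptyset$ for $j<n$.

2. Find the vectors of all listed suffixes, and ask an equivalence query with $H$. If the answer is "yes", output $H$. Otherwise let $x$ be the counterexample.

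3. If $f(x)=0$, find a frame $(j,b)$ with $b\subseteq x$ in which $x$ is new or violates an active gate. Accordingly, append $x$ to $E$ or update that gate with $x$. Go to Step 2.

4. If $f(x)=1$, do the following and go to Step 2.

   (a) Take the least $j\ge0$ for which some $k\in K_{j+1}$ satisfies $k\subseteq x$, $f_{j+1,x}(k)=1$ and $k\notin Y_{j+1}$. Put $b=k\cup(x\cap\{j+1\})$, and let $V$ be the subspace that $H$ computes on $x$ in the frame $(j,b)$. Call a set $c\subseteq b$ *missed* if $f_{j,x}(c)=1$ and $u(c)\notin V$.

   (b) Let $c$ be a missed member of $Q\cup\{b\}$ of least size.

   (c) As long as possible, replace $c$ by a missed proper subset of one of the forms
   $$c-v\quad(v\in c),\qquad\qquad c\setminus(R\setminus k')\quad(R\in\mathcal R,\ k'\in K_j).$$

   (d) If $c\notin Q$, add $c$ to $Q$. If $c$ was already an active gate, update it with $x$. If $c$ was already a retired gate, add it to $K_j$.

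**Correctness:** The algorithm stops only with a correct hypothesis. The following lemma shows that it is never stuck.

**Lemma 6** *For every boolean function $f$ and every family $\mathcal R$, Steps 3 and 4 can be carried out. Each counterexample causes one of four changes: a new example is appended to a list $E$, a gate is created, an active gate is updated with an assignment that violates it, or an unmarked suffix is marked.*

**Proof**

Suppose first that $f(x)=1$ and $H(x)=0$. The choice $j=n-1$, $k=\emptyset$ meets the conditions of Step 4(a), so a least $j$ exists. By (1), $b$ is missed, so Step 4(b) is possible. Let $c$ be the set at which Step 4(c) ends.

Every $k'\in K_j$ with $k'\subseteq x$ and $f_{j,x}(k')=1$ belongs to $Y_j$. This follows from the minimality of $j$, or from the definition of $Y_0$ if $j=0$. By (R1), no member of $K_j$ is missed, and so $c\notin K_j$.

Suppose that $c$ is an active gate. No set $c-v$ is missed, so $f_{j,x}(c-v)=1$ implies $u(c-v)\in V$. Since $u(c)\notin V$, rule (R2) shows that the elements $v$ with $f_{j,x}(c-v)=1$ carry at most half of the weight. As $f_{j,x}(c)=1$, the assignment $x$ violates $c$. Thus Step 4(d) makes one of the stated changes in every case.

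Now suppose that $f(x)=0$ and $H(x)=1$, and that Step 3 finds no frame. We prove by induction on $j$ that $f_{j,x}(k)=1$ for all $k\in Y_j$. A member $k$ of $K_0$ was missed when it was marked, so $f(k)=1$. This settles $j=0$.

Assume the claim for $j$, and take a frame $(j,b)$ with $b\subseteq x$. Since $x$ is not new, there is $\lambda\in GF(2)^E$ such that
$$\lambda\cdot u(c)=1+f_{j,x}(c)\qquad\text{for every listed }c.$$
So a listed $c$ has $u(c)\in\lambda^\perp$ exactly when $f_{j,x}(c)=1$.

The subspace $\lambda^\perp$ obeys (R1) by the induction hypothesis. It also obeys (R2). Indeed, if more than half of the weight of an active gate $c$ lies on elements with $f_{j,x}(c-v)=1$, then $f_{j,x}(c)=1$, because $x$ does not violate $c$. Hence $V\subseteq\lambda^\perp$, and the frame accepts only if $f_{j,x}(b)=1$. By (1), the claim holds for $j+1$.

Since $\emptyset\in Y_n$, we obtain $f(x)=1$, a contradiction. □

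**Query Complexity:** By Lemma 6, it suffices to count the changes. We begin with a consequence of retirement.

**Lemma 7** *Suppose that $f$ has a monotone decision list with terms $t_1,\dots,t_m$. Then every retired gate at level $j$, and hence every member of $K_j$, is covered by $\mathcal F_j=\{t_i\cap U_j:1\le i\le m\}$.*

**Proof**

Let $c\ne\emptyset$ be a retired gate, and consider one of its updates, made with $x$. The elements whose weights are halved are sensitive ones of $y=(x\cap[j])\cup c$. By Property 2, they lie in the term $t\subseteq y$ that $y$ reaches, and hence in $t\cap U_j\subseteq c$. By Property 3, choosing one of the $T$ updates uniformly and taking this set $t\cap U_j$ covers $c$. □

From here until Theorem 11, let $f=g\vee h$, where $g$ is a monotone DNF formula with at most $s$ terms and $h$ is tree-like of size $s$. Placing the terms of $g$, with output 1, in front of the list for $h$ gives a monotone decision list for $f$ with at most $m=2s$ nodes. Put
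$$r=2s(s+1),\qquad d=\lceil\log r\rceil+3,$$
and run the algorithm with the family $\mathcal R$ of Property 5.

Write $h$ as an exclusive-or of at most $s$ terms. Let $\mathcal A$ consist of these terms and the constant 1. Let $\mathcal B$ consist of the terms of $h$ and those of $g$.

The *tail* at level $j$ of a term $\tau=(P,N)$ is the term $(P\cap U_j,N\cap U_j)$. For every $x$, the function $\tau_{j,x}$ is either this tail or identically 0. Let $\mathcal T_j$ be the set of nonzero products of the tail of a member of $\mathcal A$ with the tail of a member of $\mathcal B$. It consists of at most $r$ terms, and is used only in the analysis.

Let $a$ belong to the list $E$ of a frame $(j,b)$. Then $g(a)=0$, so $g$ vanishes on all subsets of $a$. Since $b\subseteq a$,
$$1+f_{j,a}(c)=1+h_{j,a}(c)\qquad\text{for all }c\subseteq b. \tag{2}$$
The right side is a linear combination of tails of members of $\mathcal A$.

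**Lemma 8** *Let $c$ be missed in some execution of Step 4, in the frame $(j,b)$. There is a function $\psi$ in the span of $\mathcal T_j$ such that $\psi(c)=1$, and $\psi(c')=0$ for every $c'\subseteq b$ that is not missed in that execution.*

**Proof**

Since $u(c)\notin V$, some $\lambda\in GF(2)^E$ is orthogonal to $V$ and has $\lambda\cdot u(c)=1$. Put
$$e=\sum_{a\in E}\lambda_a\,(1+h_{j,a}).$$
This function is a combination of tails of members of $\mathcal A$. By (2), $e(c')=\lambda\cdot u(c')$ for all $c'\subseteq b$.

Since $f_{j,x}(c)=1$, we can choose $\varphi$, either a term of $g$ or the function $h$, with $\varphi_{j,x}(c)=1$. The function $\varphi_{j,x}$ is a combination of tails of members of $\mathcal B$, and $\varphi$ implies $f$.

Let $\psi=e\cdot\varphi_{j,x}$. It lies in the span of $\mathcal T_j$, and $\psi(c)=1$. If $c'\subseteq b$ and $\psi(c')=1$, then $u(c')\notin V$ and $f_{j,x}(c')=1$, so $c'$ is missed. □

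In the next two proofs we use a standard fact. If functions $\psi_1,\psi_2,\dots$ and points $z_1,z_2,\dots$ satisfy $\psi_i(z_i)=1$ and $\psi_i(z_l)=0$ for all $l<i$, then the functions are linearly independent.

**Lemma 9** *In every frame, $|E|\le s+1$ and $|Q|\le(n+1)r$.*

**Proof**

Each member of $E$ was new when it was appended, so the rows of the members of $E$ are linearly independent. By (2), they lie in a space of dimension at most $s+1$.

Let $c_1,c_2,\dots$ be the gates of one size in the frame $(j,b)$, in order of creation. If that size is $|b|$, there is only one of them. Otherwise, let $\psi_i$ be the function that Lemma 8 gives for $c_i$ in the execution of Step 4 that created it.

At the start of that execution $c_i$ was not in $Q\cup\{b\}$. So $c_i$ is strictly smaller than the set chosen in Step 4(b). That set had least size among the missed members of $Q\cup\{b\}$, so none of $c_1,\dots,c_{i-1}$ was missed. Hence $\psi_i(c_i)=1$ and $\psi_i(c_l)=0$ for $l<i$. The $\psi_i$ are independent and lie in the span of $\mathcal T_j$, so there are at most $r$ gates of each size. □

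Lemma 9 alone would allow the number of marked suffixes to grow by a polynomial factor from each level to the next. The following bound does not depend on the number of frames.

**Lemma 10** *Let $D=r\,m^38^d$. For every $j<n$, we have $|K_j|\le|\mathcal R|\,(n+1)^2D^2$.*

**Proof**

For $k\in K_j$, let $\psi_k$ be the function that Lemma 8 gives in the execution of Step 4 that marked $k$. Then $\psi_k(k)=1$. The set $k\setminus(R\setminus k')$ is a proper subset of $k$ whenever $k\cap R\not\subseteq k'$. Since Step 4(c) ended at $k$, for every $R\in\mathcal R$ and every $k'\in K_j$ marked before $k$,
$$k\cap R\not\subseteq k'\quad\Longrightarrow\quad\psi_k\big(k\setminus(R\setminus k')\big)=0. \tag{3}$$

Say that $R$ *suits* $k$ if $N\cap k\not\subseteq R$ for every term $(P,N)\in\mathcal T_j$ with $|N\cap k|\ge d$. By Property 5, for each $k$ there is $R\in\mathcal R$ such that both $R$ and its complement suit $k$. The set $k$ is determined by its intersections with these two members of $\mathcal R$. It is therefore enough to prove the following claim.

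*For each $R\in\mathcal R$ and each $q\in\{0,\dots,n\}$, the marked suffixes that $R$ suits have at most $D$ different intersections of size $q$ with $R$.*

For each of these intersections choose one marked suffix, suited by $R$, that realizes it. List the chosen suffixes as $k_1,k_2,\dots$ in order of marking. Define functions on the subsets $Z$ of $R$ by
$$\chi_i(Z)=\psi_{k_i}(k_i\setminus Z).$$

The functions $\chi_i$ are independent. To see this, put $Z_l=R\setminus k_l$. Then $\chi_i(Z_i)=\psi_{k_i}(k_i)=1$. For $l<i$, the sets $k_i\cap R$ and $k_l\cap R$ are different and have the same size, so $k_i\cap R\not\subseteq k_l$. By (3), $\chi_i(Z_l)=0$.

It remains to place all the $\chi_i$ in one space of dimension at most $D$. A term $(P,N)\in\mathcal T_j$ is true on $k_i\setminus Z$ if and only if
$$P\subseteq k_i,\qquad P\cap Z=\emptyset,\qquad N\cap k_i\subseteq Z.$$
The first condition does not involve $Z$. If $|N\cap k_i|\ge d$, the third condition fails for all $Z\subseteq R$, because $R$ suits $k_i$. Otherwise $N\cap k_i$ has size less than $d$, and by Lemma 7 it is covered by $\{t\cap N:t\in\mathcal F_j\}$.

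Thus every $\chi_i$ is a linear combination of the indicator functions
$$Z\mapsto[\,P\cap Z=\emptyset\text{ and }A\subseteq Z\,],$$
where $(P,N)$ ranges over $\mathcal T_j$, and $A$ ranges over the sets of size less than $d$ that are covered by $\{t\cap N:t\in\mathcal F_j\}$. This collection does not depend on $i$. By Property 4, it has at most $r\,m^38^d=D$ members. The claim follows. □

We have $r=O(s^2)$ and $8^d=O(s^6)$, so $D=O(s^{11})$. Also $|\mathcal R|=O(n^2s^4)$. Hence each level has $O(n^4s^{26})$ marked suffixes, and there are $O(n^5s^{26})$ marked suffixes and frames in all. By Lemma 9, the appended examples, created gates and updates in one frame number at most
$$(s+1)+(n+1)\,r\,(T+1)=O(ns^2\log 2n).$$
So the algorithm asks $O(n^6s^{28}\log 2n)$ equivalence queries.

Every membership query asks for a value $f_{j,a}(c)$, where $a$ is the current counterexample or a stored one, and $c\subseteq b\subseteq a$ for some frame $(j,b)$. All of them are therefore deletion queries.

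**Time Complexity:** Each round makes one change, so the size of the data is polynomial in $n$ and the number of rounds. The subspaces $V$ are found by applying (R1) and (R2) until nothing changes, using Gaussian elimination. Thus $H$ can be evaluated in polynomial time and written as a circuit of polynomial size. Step 4(c) makes at most $n$ moves. For each move it examines at most $n+|\mathcal R||K_j|$ candidates, at a cost of $|E|+1$ queries each.

If $s$ is not given, we try the values $1,2,4,\dots$ in turn. We abandon a run when it exceeds the bound on equivalence queries for the current value. By Lemma 6, runs with too small a value are still well defined.

We have proved the following.

**Theorem 11** *Let $f=g\vee h$, where $g$ is a monotone DNF formula with at most $s$ terms and $h$ is tree-like of size $s$. A deterministic algorithm learns $f$ exactly from equivalence and deletion queries in time $\mathrm{poly}(n,s)$, using circuits as hypotheses. It is given neither $g$, $h$ nor $s$.*

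By Property 1, $h$ may be a decision tree, or any function of $O(\log n)$ monotone terms. It may also be any function of a constant number $k$ of arbitrary terms, since such a function has a decision tree with at most $(n+1)^k$ leaves.

**Corollary 12** *Decision trees with $s$ leaves, and their disjunctions with $s$-term monotone DNF formulas, are exactly learnable from equivalence and deletion queries in time $\mathrm{poly}(n,s)$. They are PAC-learnable with deletion queries, under every distribution, in time $\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$. In both cases the hypotheses are circuits.*

**Proof**

The first statement follows from Property 1 and Theorem 11. For the second, use Angluin's simulation [Ang88], which answers each equivalence query by testing the hypothesis on a fresh sample. Every counterexample is then a sampled example, so every membership query is a subset of a sampled example. □

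In particular, suppose that the legal instances form a family $X$ closed under taking subsets, and that examples come from $X$. Then the algorithm never queries outside $X$, although it does not know $X$. The target needs to have the stated form only on $X$.

**Corollary 13** *Theorem 11 also holds for $f=g\vee(h\wedge g')$, where $g'$ is a further unknown monotone DNF formula with at most $s$ terms.*

**Proof**

Replace each node $\langle t,o\rangle$ in the list for $h$ by the nodes $\langle t\cup t',o\rangle$, one for each term $t'$ of $g'$. Put the terms of $g$ in front with output 1, and end with $\langle\emptyset,0\rangle$. This is a monotone decision list for $f$ with at most $s^2+s+1$ nodes.

Call $p$ a *root* if $f(p)=1$ and $f(p-v)=0$ for all $v\in p$. By Property 2, a root equals the term that it reaches, so there are at most $s^2+s+1$ roots. A root satisfies $g$ or $g'$, and in either case $f=g\vee h$ on its supersets. Setting the variables of $p$ to 1 does not increase any of the sizes, so Theorem 11 applies to the function $y\mapsto f(y\cup p)$.

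Keep a list of roots, and for each root $p$ run a copy of the algorithm on this function. On input $x$, the combined hypothesis uses the copy for the first listed root contained in $x$. It outputs 0 if there is none.

A counterexample $x$ that contains a listed root is a counterexample for the copy used, and we pass it to that copy. A query $y\subseteq x$ of the copy is answered by the deletion query $y\cup p\subseteq x$. Any other counterexample is positive. Deleting its variables one at a time, as long as $f$ stays 1, yields a root that is not yet listed. Each copy receives polynomially many counterexamples, and the result follows. □

## 5 Lists of Low Sensitivity, and a Limit of Deletion Queries

A general monotone decision list need not have the form required in Theorem 11. We then lose (2), and with it our bound on the lists $E$. Lemmas 6 and 7 remain valid, however. They suffice when assignments have few sensitive ones, with no assumption on the lengths of the terms.

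**Theorem 14** *Let $f$ have a monotone decision list with $m$ nodes, and suppose that every assignment has at most $\sigma$ sensitive ones. Then Learn_by_deletion, run with $\mathcal R=\emptyset$, learns $f$ exactly from equivalence and deletion queries in time $\mathrm{poly}(n,m,2^\sigma)$.*

**Proof**

Each update of a gate halves at most $\sigma$ weights. By Property 3, a retired gate $c$ satisfies $|c|\,T/3\le\sigma T$, so $|c|\le3\sigma$. By Lemma 7 and Property 4, each $K_j$ has fewer than $m^38^{3\sigma+1}$ members.

Every frame $(j,b)$ has $|b|\le3\sigma+1$. Its gates are subsets of $b$, and the rows of its examples are independent functions on the subsets of $b$. So $|Q|$ and $|E|$ are both at most $2^{3\sigma+1}$. By Lemma 6, there are $O(m^32^{12\sigma}n\log 2n)$ rounds. The time per round is bounded as in Section 4. □

Decision trees have prefix–suffix matrices of small rank, and with unrestricted membership queries this alone makes them learnable [BBBKV00]. Finite automata also have small rank, and they too are learnable with unrestricted queries [Ang87]. The following simple encoding, similar in spirit to those used for local queries in [BDS20], shows that deletion queries do not help to learn them. It indicates that our use of the list structure, through Lemma 7, cannot be replaced by rank alone.

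**Theorem 15** *If deterministic finite automata are PAC-learnable in polynomial time with deletion queries, then they are PAC-learnable in polynomial time without queries.*

**Proof**

Encode 1 as 10 and 0 as 01. Given an automaton with $q$ states, there is one with at most $3q+1$ states that accepts exactly the encodings of the strings it accepts. Run the assumed learner on the encoded examples. A proper subset of an encoded string has 00 in place of some encoded bit, and is rejected. So every deletion query can be answered without an oracle. Composing the learner's hypothesis with the encoding gives a hypothesis of the same accuracy for the original automaton. □

Kearns and Valiant [KV94] showed that PAC-learning finite automata in polynomial time without queries, with any efficiently evaluable hypotheses, would allow the RSA function to be inverted in probabilistic polynomial time.
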